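\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\uopt}{u^{\mathrm{opt}}}
\newcommand{\umin}{u^{\mathrm{min}}}
\newcommand{\ymin}{y^{\mathrm{min}}}
\newcommand{\yhom}{y^{*,\mathrm{hom}}}
\newcommand{\whom}{w^{\mathrm{hom}}}

\title{Optimal initial states for self-adjoint parabolic equations --\\
a short proof of the solution formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a linear parabolic optimal control problem in a Hilbert space. The
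generator is self-adjoint and bounded from above, the control is the initial
state, the cost is quadratic with a positive weight on the control, and the
final state has to lie in a closed ball of radius $\eps>0$. Grubi\v{s}i\'c,
Lazar, Naki\'c and Tautenhahn expressed the optimal control by a closed formula
with one scalar parameter. Unless the unconstrained minimiser is admissible,
this parameter is the unique nonnegative root of an equation $\Phi(\mu)=\eps$,
and most of their proof is an analysis of the function $\Phi$. We prove their
theorem under the same assumptions and without any such analysis. The root is
the quotient of the norms of two gradients at the optimal control. Both this
fact and the uniqueness of the root are checked by expanding squares.
\end{abstract}

\section{Introduction}

This paper is concerned with the choice of an initial state for a linear
parabolic equation whose generator is self-adjoint and bounded from above. At
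time $T>0$ the state has to be within distance $\eps>0$ of a target. Among the
initial states that achieve this, one looks for the minimiser of a quadratic
cost, which charges for the size of the control and for the deviation from a
reference trajectory.

Lazar, Molinari and Peypouquet \cite{LMP} solved the problem by an expansion in
eigenfunctions, and Lazar and Molinari \cite{LM} treated distributed controls in
a similar spirit. The main result of Grubi\v{s}i\'c, Lazar, Naki\'c and
Tautenhahn \cite[Theorem~2.3]{GLNT} is a solution formula that needs no
eigenfunctions. It contains a parameter which, in the nontrivial case, is the
unique nonnegative root of a scalar equation $\Phi(\mu)=\eps$.

The proof in \cite{GLNT} starts from the existence of the optimal control, shows
that the constraint is active, and applies the Lagrange multiplier rule. Its
longest part is a separate study of $\Phi$ \cite[Lemma~2.10]{GLNT}. Strict
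monotonicity is obtained by differentiating an operator-valued function. Decay at
infinity is obtained from resolvent bounds for an unbounded operator and two
density arguments.

Other routes are available from regularisation theory, where $\Phi(\mu)=\eps$ is
an instance of Morozov's discrepancy principle \cite{Morozov}. The usual argument
there shows that the discrepancy is continuous and strictly monotone, computes its
limits, and applies the intermediate value theorem. This can be done through the
spectral theorem (cf.\ \cite[Section~1]{Ramm}) or by variational estimates
\cite[Section~2.5]{Kirsch}. Optimality for the constrained problem is then a
further step. Bonnefond and Mar\'echal \cite{BM} find the parameter as a Lagrange
multiplier, by showing that the dual function is differentiable and attains its
maximum. Each of these arguments studies how a penalised problem depends on its
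parameter. One may also quote a general Karush--Kuhn--Tucker theorem, but then
the existence of the parameter is left to that theorem.

Our proof writes the root down. We take the gradients of the cost and of the
constraint at the optimal control, and let $\mu$ be the quotient of their norms.
After the second gradient is multiplied by $\mu$, the two vectors have the same
length. If their sum were nonzero, a small step against it would lower both the
cost and the distance to the target. So the sum is zero, and this equation is the
solution formula. Any root of $\Phi(\mu)=\eps$ yields the same control, and hence
equals the same quotient. We use no continuity, monotonicity or limit of $\Phi$,
no spectral integral, and no multiplier or duality theorem.

The ingredients are classical. The descent step is the feasible direction
argument behind the Karush--Kuhn--Tucker conditions for a single constraint, see
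\cite{Zoutendijk} and \cite[Section~12.1]{NW}. The particular direction, the
negative sum of two normalised gradients, appears for instance in
\cite[equation~(17)]{CCB}. The uniqueness step rests on Everett's observation
\cite{Everett} that a minimiser of a Lagrangian solves the corresponding
constrained problem. Our contribution is to notice that these two steps already
give the whole theorem of \cite{GLNT}, including the unique solvability of the
scalar equation.

Section~\ref{sec:main} contains the setting, the theorem and its complete proof.
In Section~\ref{sec:further}, which the proof does not use, we recover the
properties of $\Phi$ from the theorem and extend the formula to other control
operators.

\section{Setting of the problem and the solution formula}\label{sec:main}

Throughout, $\cH$ is a real or complex Hilbert space, and $(x,y)$ is the real
part of the inner product of $x$ and $y$. The operator $A$ is self-adjoint in
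$\cH$ and bounded from above, so it generates a strongly continuous semigroup
$(S_t)_{t\ge0}$ of bounded self-adjoint operators. Given
$f\in L^2((0,\infty);\cH)$ and $u\in\cH$, the equation $y'=Ay+f$ with $y(0)=u$
has the continuous mild solution
\[
 y_u(t)=S_tu+F(t),\qquad F(t)=\int_0^tS_\tau f(t-\tau)\drm\tau .
\]

\begin{remark}\label{rem:inj}
For $T>0$ the operator $S_T$ is injective, by the following argument from
\cite[Remark~2.1]{GLNT}. Since $\|S_{t/2}x\|^2=(S_tx,x)$, the equality $S_Tx=0$
gives $S_{T/2^n}x=0$ for all $n$, and then $x=0$ by strong continuity. Being
self-adjoint and injective, $S_T$ has dense range.
\end{remark}

Fix $T,\eps,\alpha>0$, a weight $\beta\in L^\infty((0,T);[0,\infty))$, a
reference trajectory $w\in L^2((0,T);\cH)$ and a target $y^*\in\cH$. We call $u$
\emph{admissible} if $\|y_u(T)-y^*\|\le\eps$. With $\yhom=y^*-F(T)$ and
$\whom=w-F$, the control problem reads
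\begin{equation}\label{eq:problem}
 \min_{u\in\cH}\bigl\{J(u)\colon \|S_Tu-\yhom\|\le\eps\bigr\},
\end{equation}
where
\[
 J(u)=\frac\alpha2\|u\|^2+\frac12\int_0^T\beta(t)\|S_tu-\whom(t)\|^2\drm t .
\]
We write $\umin$ for the minimiser of $J$ on all of $\cH$ (it exists and is
unique by Lemma~\ref{lem:squares}) and $\ymin=S_T\umin+F(T)$ for its final state.
Let
\[
 \Psi=\alpha\Id+\int_0^T\beta(t)S_{2t}\drm t,\qquad
 \psi=\int_0^T\beta(t)S_t\whom(t)\drm t,
\]
with the first integral taken in the strong sense. The operator $\Psi$ is bounded
and self-adjoint, and it commutes with $S_T$. Since $S_{2t}=S_t^2\ge0$, we have
$\mu S_{2T}+\Psi\ge\alpha\Id$ for every $\mu\ge0$. This operator is therefore
boundedly invertible, and we may define
\begin{equation}\label{eq:Phi}
 \Phi(\mu)=\bigl\|\yhom-(\mu S_{2T}+\Psi)^{-1}(\mu S_{2T}\yhom+S_T\psi)\bigr\|,
 \qquad \mu\ge0 .
\end{equation}

\begin{theorem}[{\cite[Theorem~2.3]{GLNT}}]\label{thm:main}
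In the above setting, problem \eqref{eq:problem} has a unique solution, namely
\begin{equation}\label{eq:formula}
 \uopt=(\mu^\eps S_{2T}+\Psi)^{-1}(\mu^\eps S_T\yhom+\psi).
\end{equation}
The parameter is determined by comparing $\eps$ with
\[
 \Phi(0)=\|\Psi^{-1}S_T\psi-\yhom\|=\|\ymin-y^*\| .
\]
If $\eps\ge\Phi(0)$, then $\mu^\eps=0$. If $\eps<\Phi(0)$, then the equation
$\Phi(\mu)=\eps$ has exactly one root in $[0,\infty)$, and $\mu^\eps$ is this
root.
\end{theorem}

\begin{remark}\label{rem:nearest}
For the existence of $\uopt$, and only there, we use the nearest point theorem
\cite[Theorem~5.2]{Brezis}: a nonempty closed convex subset of a Hilbert space
contains exactly one point nearest to any given point.
\end{remark}

One elementary lemma prepares the proof. It uses the notation
\begin{align*}
 G(u)&=\tfrac12\|S_Tu-\yhom\|^2, &
 u_\mu&=(\mu S_{2T}+\Psi)^{-1}(\mu S_T\yhom+\psi),\\
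 \nabla G(u)&=S_T(S_Tu-\yhom), &
 \nabla J(u)&=\Psi u-\psi .
\end{align*}

\begin{lemma}\label{lem:squares}
For all $u,v\in\cH$,
\begin{equation}\label{eq:expand}
\begin{aligned}
 J(u+v)&=J(u)+(\nabla J(u),v)+\tfrac12(\Psi v,v),\\
 G(u+v)&=G(u)+(\nabla G(u),v)+\tfrac12\|S_Tv\|^2 .
\end{aligned}
\end{equation}
Moreover, for every $\mu\ge0$:
\begin{enumerate}
\item[(a)] $\nabla J(u)+\mu\nabla G(u)=0$ if and only if $u=u_\mu$;
\item[(b)] $u_\mu$ is the unique minimiser of $J+\mu G$ on $\cH$;
\item[(c)] $\Phi(\mu)=\|S_Tu_\mu-\yhom\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the squares in $J$ and $G$ gives \eqref{eq:expand}, because each $S_t$
is self-adjoint. Part (a) is the definition of $u_\mu$, rearranged. By (a) and
\eqref{eq:expand}, passing from $u_\mu$ to $u_\mu+v$ increases $J+\mu G$ by at
least $\frac\alpha2\|v\|^2$, which is (b). Part (c) holds because $S_T$ commutes
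with $\mu S_{2T}+\Psi$, and hence with its inverse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (b) and (c) we have $\umin=u_0$ and $\Phi(0)=\|\ymin-y^*\|$. The admissible
set is closed and convex, and it is nonempty because $S_T$ has dense range. Since
$J(u_0+v)=J(u_0)+\frac12(\Psi v,v)$, problem \eqref{eq:problem} asks for the
admissible point nearest to $u_0$ in the equivalent Hilbert norm
$(\Psi v,v)^{1/2}$. So it has a unique solution $\uopt$. If $\eps\ge\Phi(0)$,
then $u_0$ is admissible and $\uopt=u_0$, as claimed. Let now $\eps<\Phi(0)$, and
put
\[
 a=\nabla J(\uopt),\qquad b=\nabla G(\uopt).
\]

\emph{The root and the formula.} As $u_0$ is not admissible, $\uopt\ne u_0$, so
$a\ne0$ by (a). By \eqref{eq:expand}, the control $\uopt-sa$ costs less than
$\uopt$ for all small $s>0$, and therefore is not admissible. This forces
\begin{equation}\label{eq:active}
 \|S_T\uopt-\yhom\|=\eps ,
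\end{equation}
and then $b\neq0$ because $S_T$ is injective. Define
\[
 \mu=\|a\|/\|b\|>0,\qquad v=a+\mu b .
\]
The numbers $(a,v)$ and $(\mu b,v)$ both equal $\|a\|^2+\mu(a,b)$, and their sum
is $\|v\|^2$. Thus each of them is $\frac12\|v\|^2$, and \eqref{eq:expand} gives
\begin{align*}
 J(\uopt-sv)&=J(\uopt)-\frac{s}{2}\|v\|^2+\frac{s^2}{2}(\Psi v,v),\\
 G(\uopt-sv)&=G(\uopt)-\frac{s}{2\mu}\|v\|^2+\frac{s^2}{2}\|S_Tv\|^2 .
\end{align*}
If $v\ne0$, then for small $s>0$ the control $\uopt-sv$ is admissible and costs
less than $\uopt$, which is impossible. Hence $v=0$. Now (a) gives
$\uopt=u_\mu$, and (c) together with \eqref{eq:active} gives $\Phi(\mu)=\eps$.

\emph{Uniqueness of the root.} Let $\nu\ge0$ and $\Phi(\nu)=\eps$. By (c) and
\eqref{eq:active}, $G(u_\nu)=G(\uopt)$. In particular $u_\nu$ is admissible, so
$J(\uopt)\le J(u_\nu)$. Thus $J+\nu G$ is no larger at $\uopt$ than at $u_\nu$,
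and (b) gives $\uopt=u_\nu$. By (a), $a+\nu b=0=a+\mu b$. Since $b\ne0$, we
conclude that $\nu=\mu$.
\end{proof}

The main step has a simple geometric meaning. The vectors $a$ and $\mu b$ are
outer normals, at $\uopt$, to a sublevel set of $J$ and to the admissible set.
They have equal length, so they span a rhombus, possibly degenerate, with
diagonal $v$. A nonzero diagonal makes an acute angle with both normals, and then
$-v$ points into the interior of both sets. At the optimum the two sets only
touch, so the diagonal vanishes.

\section{Further consequences}\label{sec:further}

For $\eps<\Phi(0)$ the proof has shown that
\[
 \mu^\eps=\frac{\|\Psi\uopt-\psi\|}{\|S_T(S_T\uopt-\yhom)\|}.
\]
This expression contains $\uopt$, so in a computation one still solves
$\Phi(\mu)=\eps$ numerically, and for that purpose it helps to know the shape of
$\Phi$. The properties established in \cite[Lemma~2.10]{GLNT} on the way to the
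theorem can now be deduced from it.

\begin{corollary}
In the setting of Section~\ref{sec:main}, suppose that $\ymin\ne y^*$. Then
$\Phi$ is continuous and strictly decreasing, and $\Phi(\mu)\to0$ as
$\mu\to\infty$. If instead $\ymin=y^*$, then $\Phi$ vanishes identically.
\end{corollary}

\begin{proof}
We refer to parts (a)--(c) of Lemma~\ref{lem:squares}. If $\Phi(0)=0$, both
gradients vanish at $u_0$. Hence $u_\mu=u_0$ and $\Phi(\mu)=0$ for all $\mu$.

Let $\Phi(0)>0$ and $0\le\mu<\nu$. If $u_\mu=u_\nu$, then by (a) both gradients
vanish at this point. So the point is $u_0$, and injectivity of $S_T$ gives
$\Phi(0)=0$, a contradiction. Therefore $u_\mu\ne u_\nu$, and (b) yields
\[
 (J+\mu G)(u_\mu)<(J+\mu G)(u_\nu),\qquad (J+\nu G)(u_\nu)<(J+\nu G)(u_\mu).
\]
Adding these inequalities, as is usual for penalty methods, we get
$G(u_\nu)<G(u_\mu)$. By (c), $\Phi$ is strictly decreasing, and in particular
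positive. It does not depend on $\eps$, so by Theorem~\ref{thm:main} its range is
the whole interval $(0,\Phi(0)]$. A decreasing function with this range has no
jumps and tends to zero.
\end{proof}

\begin{remark}
The proof of the theorem is not tied to initial controls. Let $\cU$ be a Hilbert
space and let $L\colon\cU\to\cH$ be a bounded linear operator with dense range.
Let $\Psi\ge\alpha\Id$, with $\alpha>0$, be bounded and self-adjoint on $\cU$, and
let $\psi\in\cU$, $z\in\cH$ and $\eps>0$. For $\mu\ge0$ put
\[
 u_\mu=(\mu L^*L+\Psi)^{-1}(\mu L^*z+\psi),\qquad \Phi(\mu)=\|Lu_\mu-z\| .
\]
Then the unique minimiser of $\frac12(\Psi u,u)-(\psi,u)$ subject to
$\|Lu-z\|\le\eps$ is $u_0$ if $\eps\ge\Phi(0)$. Otherwise it is $u_\mu$, where
$\mu$ is the unique nonnegative root of $\Phi(\mu)=\eps$.

Indeed, take $G(u)=\frac12\|Lu-z\|^2$, so that $\nabla G(u)=L^*(Lu-z)$.
Commutativity was used only for Lemma~\ref{lem:squares}(c), which is now the
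definition of $\Phi$. Density of the range provides an admissible point, and it
makes $L^*$ injective, which gives $b\ne0$. The rest of the proof is unchanged.
\end{remark}

\section{Conclusion}

We have proved the solution formula of \cite{GLNT} in its original generality,
together with the unique solvability of the equation for its parameter. As in
\cite{GLNT}, the proof begins with the existence of the optimal control and the
fact that, in the nontrivial case, the constraint is active. From there, one
descent step and one comparison replace both the Lagrange multiplier rule and the
analysis of $\Phi$. The multiplier is positive by construction, so its sign needs
no separate argument. The sensitivity estimates and the numerical method of
\cite{GLNT} are separate results and are not treated here.

\end{document}
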